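\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\newcommand{\trn}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ple}{\preccurlyeq}

\title{Two Numbers Decide Strong Convergence for\\
Independent Copies of a Centered I.I.D. Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

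\begin{document}

\maketitle

\begin{abstract}
Let \(X_n\) be an \(n\times n\) matrix with centered i.i.d.\ complex entries
of variance \(1/n\), whose law may depend arbitrarily on \(n\). We prove that
any fixed number of independent copies of \(X_n\) converge strongly in
probability to a free circular family if and only if
\(n^{-1}\Tr X_nX_n^*\to1\) and \(\|X_n\|\to2\) in probability. No higher
moment is assumed, and entries of order one are allowed. For independent
matrices with different entry laws, the same two conditions on each matrix
suffice if the largest entry tends to zero in probability. They do not suffice
in general: for every \(d\ge2\) we construct \(d\) independent matrices with
i.i.d.\ entries such that every proper subfamily converges strongly but the
whole family does not. The proof uses a Haagerup inequality for
nonbacktracking sums to reduce strong convergence to a condition on finite
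trees, on which the least costly obstruction is visible in the norm of a
single matrix.
\end{abstract}

\section{Introduction}

Let \(X_{1,n},\ldots,X_{d,n}\) be independent \(n\times n\) matrices, each
with centered i.i.d.\ entries of variance \(1/n\). The tuple \(X_n\) converges
strongly to a free circular family \(c\) if the normalized trace of every fixed
noncommutative \(*\)-polynomial \(Q(X_n)\) has the free limit and
\[
 \|Q(X_n)\|\longrightarrow\|Q(c)\|.
\]
Xiang and Zhang~\cite{XZ} proved this, almost surely, when the entries
multiplied by \(\sqrt n\) have fixed laws with finite fourth moment. They note
that the fourth moment cannot be dropped, because it is already needed for the
Bai--Yin limit \(\|X_{\kappa,n}\|\to2\) of one matrix~\cite{BY}. They also
stress that their joint conclusion says much more than these \(d\) limits.

Both their truncation argument and their sharpness statement concern laws that
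do not change with \(n\). Once the law may change, the fourth moment is no
longer the boundary, but the Bai--Yin limit remains necessary. We ask whether
it is the only obstruction to extending their theorem. For convergence in
probability, and with the normalization
\(n^{-1}\Tr X_{\kappa,n}X_{\kappa,n}^*\to1\), the answer has two parts.

If the matrices have a common entry law, or if their largest entry tends to
zero, then it is the only obstruction (Theorem~\ref{thm:main}). No choice of
such laws can produce a norm outlier for some polynomial without producing one
for \(Q(X_n)=X_{\kappa,n}\). If the laws differ and entries of order one are
present, then there are further obstructions, and they can involve all \(d\)
matrices at once (Theorem~\ref{thm:example}).

Strong convergence originates in the work of Haagerup and
Thorbj\o rnsen~\cite{HT} and Schultz~\cite{Sch} on Gaussian matrices. It was
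extended to Wigner matrices by Capitaine and Donati-Martin~\cite{CDM} and,
under a fourth moment, by Anderson~\cite{And}. For laws depending on \(n\),
the closest result is the strong asymptotic freeness theorem of Brailovskaya
and van Handel~\cite{BvH}, which builds on~\cite{BBvH}. It allows far more
general structure than ours, but for independent entries it asks that the
largest entry be \(o((\log n)^{-2})\). Our condition is necessary and
sufficient, and it admits entries of order one as well as rows whose norms do
not concentrate.

More is known about the norm of one matrix. Seginer~\cite{Seg} determined its
expectation up to a constant factor. For sparse symmetric matrices with
bounded weights, Tikhomirov and Youssef~\cite{TY} and Alt, Ducatez and
Knowles~\cite{ADK} showed that outliers appear when some squared row norm
exceeds twice its mean. Condition (3) of Theorem~\ref{thm:main} is a version of
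their criterion that accounts for large entries, and the constant
\(\log4-1\) in Corollary~\ref{cor:sharp} is the one they found.

The proof splits the entries at a small fixed level \(\varepsilon\). A moment
computation shows that nonbacktracking sums of the small entries satisfy a
Haagerup inequality. Two kinds of defects remain, namely large entries and
atypical row or column norms. A second moment computation shows that the small
entries carry no interaction between defects. In a limiting
\(C^*\)-algebra these facts reduce strong convergence to a growth condition on
finite trees of defects. Finally, a large-deviation comparison shows that if a
harmful tree occurs using several matrices, then a tree of the same strength
occurs in one matrix, where it increases the norm.

Several ideas are borrowed. The encoding of walks descends from F\"uredi and
Koml\'os~\cite{FK}. Nonbacktracking walks were related to Chebyshev polynomials
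of random matrices in~\cite{Sod}, applied to sparse matrices in~\cite{BBK},
and applied to strong convergence in~\cite{BC}. The passage from polynomially
growing \(\ell^2\) bounds to exact norm bounds is that of Haagerup~\cite{Haa}
and Cowling, Haagerup and Howe~\cite{CHH}; see~\cite{MdlS} for another use of
such bounds in strong convergence.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} states the
results. Section~\ref{sec:inputs} contains the entry estimates and the encoding
of walks, and Section~\ref{sec:small} the two moment computations.
Section~\ref{sec:large} proves the equivalence, Section~\ref{sec:example}
constructs the example, and Section~\ref{sec:discussion} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Strong convergence in probability}

Let \(c=(c_1,\ldots,c_d)\) be a free circular family of variance one in a
\(C^*\)-probability space with faithful trace \(\tau\); see~\cite{NS}. Then
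\(\|c_\kappa\|=2\). Put \(\trn=n^{-1}\Tr\). We say that \(X_n\)
\emph{converges strongly in probability} if
\[
 \trn Q(X_n)\to\tau(Q(c)),\qquad \|Q(X_n)\|\to\|Q(c)\|
\]
in probability for every fixed \(*\)-polynomial \(Q\). An event holds
\emph{with high probability} (w.h.p.) if its probability tends to one. We
usually suppress the index \(n\).

\subsection{Wick polynomials}

Let \(\cA=\{1,\ldots,d,1^*,\ldots,d^*\}\), with \(a^{**}=a\). The letters
\(\kappa\) and \(\kappa^*\) have \emph{color} \(\kappa\), and we write
\(X_{\kappa^*}=X_\kappa^*\). For words \(w\) in \(\cA\), define polynomials by
\begin{equation}\label{eq:wick}
 W_\emptyset=1,\qquad W_a(X)=X_a,\qquad
 W_{abw}(X)=X_aW_{bw}(X)-\one_{b=a^*}W_w(X).
\end{equation}
For \(f:\cA^k\to\mathbb C\) put \(W_f=\sum_wf(w)W_w\), and let \(\|f\|_2\) be
the \(\ell^2\) norm. We use the same convention for other families indexed by
words.

In the Fock-space realization of \(c\), the operator \(W_w(c)\) sends the
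vacuum to the basis vector indexed by \(w\). Hence every polynomial of degree
\(D\) can be written as
\begin{equation}\label{eq:parseval}
 Q=\sum_{k=0}^DW_{f_k},\qquad
 \sum_{k=0}^D\|f_k\|_2^2=\tau(Q(c)^*Q(c))\le\|Q(c)\|^2.
\end{equation}
Bo\.zejko's form of the Haagerup inequality~\cite{Boz} states that
\begin{equation}\label{eq:bozejko}
 \|W_f(c)\|\le(k+1)\|f\|_2\qquad(f:\cA^k\to\mathbb C).
\end{equation}

\subsection{Nonbacktracking products}

Consider the multigraph on \(\{1,\ldots,n\}\) with one edge for each triple
\((\kappa,i,j)\) with \(i\ne j\). A step along this edge has letter \(\kappa\)
if it goes from \(i\) to \(j\), and letter \(\kappa^*\) otherwise. A walk is
\emph{nonbacktracking} if consecutive steps use different edges. For a word
\(w=w_1\cdots w_k\) and matrices \(M_t\) with zero diagonal, set
\[
 N_w[M_1,\ldots,M_k](i,j)=\sum\prod_{t=1}^kM_t(i_{t-1},i_t),
\]
the sum being over nonbacktracking walks \(i=i_0,\ldots,i_k=j\) with word
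\(w\). Put \(N_\emptyset=I\). Write \(\circ\) for the entrywise product and
\(\diag\) for the diagonal part.

\begin{lemma}[Nonbacktracking recursion]\label{lem:recursion}
For \(k\ge2\) and \(w'=w_3\cdots w_k\),
\begin{align*}
 N_w[M_1,\ldots,M_k]
 ={}&M_1N_{w_2w'}[M_2,\ldots,M_k]
   -\one_{w_2=w_1^*}\diag(M_1M_2)N_{w'}[M_3,\ldots,M_k]\\
 &+\one_{w_1=w_2^*=w_3}
   N_{w'}[M_1\circ M_2^{\mathsf T}\circ M_3,M_4,\ldots,M_k],
\end{align*}
where the last term is absent if \(k=2\). Moreover
\(\|N_w[M_1,\ldots,M_k]\|\le2^k\prod_t\|M_t\|\).
\end{lemma}

\begin{proof}
The first term allows the second step to reverse the first. The second term
subtracts these walks, and also those in which the third step then reverses
the second. The last term restores the latter. The bound follows by induction,
since \(\|M\circ M'\|\le\|M\|\|M'\|\).
\end{proof}

\section{Model and main results}\label{sec:model}

\begin{definition}[The triangular i.i.d.\ model]\label{def:model}
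Fix \(d\ge1\). For each \(n\), let \(X_1,\ldots,X_d\) be independent
\(n\times n\) matrices. The entries of \(X_\kappa\) are i.i.d.\ copies of a
complex random variable \(x_\kappa=x_{\kappa,n}\) with
\[
 \E x_\kappa=0,\qquad \E|x_\kappa|^2=1/n.
\]
\end{definition}

The \emph{Lindeberg condition} is that
\(n\E|x_\kappa|^2\one_{\{|x_\kappa|>t\}}\to0\) for all \(\kappa\) and \(t>0\).
For \(\varepsilon\in(0,1)\) write
\[
 X_a=\diag(X_a)+Y_a+A_a,\qquad \Delta_a=\diag(Y_aY_a^*)-I,
\]
where \(Y_a\) contains the off-diagonal entries of modulus at most
\(\varepsilon\) and \(A_a\) the remaining, \emph{large}, off-diagonal entries.
Thus \(\Delta_\kappa\) and \(\Delta_{\kappa^*}\) record the deviations of the
squared row and column norms of \(Y_\kappa\). Set
\[
 T_\kappa=\begin{pmatrix}\Delta_\kappa&A_\kappa\\
 A_\kappa^*&\Delta_{\kappa^*}\end{pmatrix}.
\]
For real random variables \(R=R_{n,\varepsilon}\) and a constant \(r\), we write
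\(R\ple r\) if for every \(\eta>0\) there is \(\varepsilon_0>0\) such that, for
each fixed \(\varepsilon<\varepsilon_0\), one has \(R\le r+\eta\) w.h.p.

\begin{theorem}[Two numbers decide strong convergence]\label{thm:main}
In Definition~\ref{def:model}, assume that at least one of the following holds:
\begin{enumerate}
\item[(a)] for each \(n\), the variables \(x_1,\ldots,x_d\) have the same law;
\item[(b)] \(\max_{\kappa,i,j}|X_\kappa(i,j)|\to0\) in probability.
\end{enumerate}
Then the following are equivalent.
\begin{enumerate}
\item[(1)] \((X_1,\ldots,X_d)\) converges strongly in probability to \(c\).
\item[(2)] For every \(\kappa\), \(\trn X_\kappa X_\kappa^*\to1\) and
\(\|X_\kappa\|\to2\) in probability.
\item[(3)] The Lindeberg condition holds, and \(\lmax(T_\kappa)\ple1\) for
every \(\kappa\).
\end{enumerate}
In that case the convergence extends to polynomials with fixed matrix
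coefficients.
\end{theorem}

\begin{theorem}[An obstruction that needs all the matrices]\label{thm:example}
For every \(d\ge2\) there is a model as in Definition~\ref{def:model}, with
symmetric entry laws supported on four points of \([-1,1]\) for large \(n\),
such that:
\begin{enumerate}
\item[(1)] every nonempty proper subfamily of \((X_1,\ldots,X_d)\) converges
strongly in probability to a free circular family;
\item[(2)] for some nonzero \(*\)-polynomial \(Q\), one has
\(\|Q(X)\|\ge2\|Q(c)\|\) w.h.p.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp entry conditions]\label{cor:sharp}
Consider Definition~\ref{def:model}, with laws that may depend on the color.
\begin{enumerate}
\item[(1)] Suppose \(\sup_{n,\kappa}\E|\sqrt n\,x_\kappa|^p<\infty\) for some
\(p>3\). Then strong convergence in probability holds if and only if
\(n^2\PP(|x_\kappa|>1+\eta)\to0\) for all \(\kappa\) and \(\eta>0\). For
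\(p=3\) this condition is not sufficient.
\item[(2)] If \(x_\kappa=\xi_\kappa/\sqrt n\) with fixed laws \(\xi_\kappa\),
strong convergence in probability holds if and only if
\(t^4\PP(|\xi_\kappa|>t)\to0\) as \(t\to\infty\), for all \(\kappa\).
\item[(3)] If \(|x_\kappa|^2\le(\log4-1)/\log n\) almost surely for all
\(\kappa\) and large \(n\), strong convergence in probability holds. The
constant \(\log4-1\) cannot be increased.
\end{enumerate}
\end{corollary}

\subsection{Scope of the assumptions}

Nothing is assumed about \(\E x_\kappa^2\) or about symmetry of the laws. The
implications (1)\(\Rightarrow\)(2)\(\Rightarrow\)(3) use neither (a) nor (b).
Theorem~\ref{thm:example} shows that the remaining implication is false if both
are dropped. That implication has content even for \(d=1\), since (2) concerns
only the singular values of \(X_1\), whereas (1) also concerns polynomials such
as \(X_1^2+X_1^*\).

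\section{Entry estimates and shapes of walks}\label{sec:inputs}

Put \(L=\log n\) and \(K=2592\). Most of the proof takes place under the
following hypothesis:
\begin{equation}\tag{H}\label{eq:H}
 \begin{gathered}
 \text{the Lindeberg condition holds, and}\\
 \text{w.h.p.\ every row of every \(X_\kappa\) has Euclidean norm at most \(3\).}
 \end{gathered}
\end{equation}
Transposition preserves the model, so the columns then obey the same bound.

\subsection{Consequences of bounded rows}

\begin{lemma}[Moments from row norms]\label{lem:moments}
Suppose that w.h.p.\ all rows of \(X_\kappa\) have norm at most \(3\), and put
\(x'=x_\kappa\one_{\{|x_\kappa|\le3\}}\). For each fixed \(t>0\) and all large
\(n\),
\begin{equation}\label{eq:moments}
 n\E|x'|^p\le(Kp/L)^{(p-2)/2}\quad(p=2,3,\ldots),\qquad
 \PP(|x'|>t)\le n^{-1-t^2/40}.
\end{equation}
If also \(\trn X_\kappa X_\kappa^*\to1\) in probability, then \(x_\kappa\)
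satisfies the Lindeberg condition.
\end{lemma}

\begin{proof}
Let \(S\) be a sum of \(n\) independent copies of \(|x'|^2\). The rows are
independent, so \(n\PP(S>9)\to0\). The partial sums are at most \(18\) when
they first exceed \(9\). Restarting at these times, as in the
Hoffmann-J\o rgensen inequality, gives \(\PP(S>18r)\le n^{-r}\) for integers
\(r\ge0\). With \(\lambda=L/36\), we get
\(\E e^{\lambda S}\le\sum_{r\ge0}n^{(r+1)/2-r}\le n\). Hence
\[
 \E e^{\lambda|x'|^2}-1\le n^{1/n}-1\le2L/n.
\]
Markov's inequality gives the tail bound. For integers \(s\ge2\) we obtain
\(n\E|x'|^{2s}\le72\,s!\,(36/L)^{s-1}\le(Ks/L)^{s-1}\). The case \(p=2\) is
clear, and odd \(p\) follows by Cauchy--Schwarz.

Truncation at \(3\) does not change \(X_\kappa\) w.h.p. After truncation,
\(\trn X_\kappa X_\kappa^*\) has mean \(n\E|x'|^2\) and variance at most
\(\E|x'|^4\to0\). The last hypothesis thus gives \(n\E|x'|^2\to1\). Together
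with \(n\E|x'|^4\to0\), this implies the Lindeberg condition.
\end{proof}

Under \eqref{eq:H} we always truncate the entries at \(3\). An entry is then
\(x'=y+\tilde y\), where \(y=x'\one_{\{|x'|\le\varepsilon\}}\). For fixed
\(\varepsilon\), centering and the Lindeberg condition give
\begin{equation}\label{eq:lindeberg}
 n|\E y|\to0,\qquad n\E|y|^2\to1,\qquad
 n\E(|\tilde y|+|\tilde y|^2)\to0.
\end{equation}
They also give \(\|\diag(X_a)\|\to0\) in probability.

\begin{lemma}[Large entries form a forest]\label{lem:forest}
Assume \eqref{eq:H} and fix \(t>0\). W.h.p., the edges of all colors whose
entries exceed \(t\) in modulus form a forest whose components have size
bounded in terms of \(t\). For fixed \(\varepsilon\), w.h.p.\
\(\|A_a\|\le6\) and \(\|\Delta_a\|\le8\).
\end{lemma}

\begin{proof}
Put \(\delta=t^2/40\). By \eqref{eq:moments}, the expected number of cycles is
at most \(\sum_{r\ge2}(2dn^{-\delta})^r\to0\), and the expected number of
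subtrees with \(s\) edges is \(O(n^{1-s\delta})\). Now root each tree of large
entries, and split \(A_a\) according to whether the row index or the column
index is the child. One part has columns with disjoint supports and the other
has rows with disjoint supports, so each has norm at most \(3\). The bound on
\(\Delta_a\) is immediate.
\end{proof}

\subsection{Encoding closed walks}\label{sec:code}

The \emph{shape} of a closed walk of length \(\ell\) is its sequence of
vertices and edges up to renaming, with the letters forgotten. Let \(p_e\) be
the number of traversals of the edge \(e\), and let
\(g=\#\text{edges}-\#\text{vertices}+1\). A walk is determined by its shape,
the labels of its vertices, and the letter of the first traversal of each
edge. If each edge contributes \(1/n\), summing over vertex labels gives at
most \(n^{1-g}\).

Call the starting vertex the root. The \emph{core} is what remains after
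repeatedly deleting leaves other than the root. It is a single vertex if
\(g=0\). If \(g\ge1\), call a vertex of core degree at least \(3\) a
\emph{branch vertex}. The core degrees satisfy \(\sum(\deg-2)=2g-2\), and only
the root can be a leaf. So all core degrees are at most \(2g+1\), there are at
most \(2g-1\) branch vertices, and at most \(6g\) core edges meet them. The core
consists of at most \(3g\) paths joining the root and the branch vertices.
Listing their endpoints and lengths shows that there are at most
\((4g^2\ell+1)^{3g}\le(2\ell)^{9g}\) rooted cores up to isomorphism.

The other edges form trees attached to the core. Each is traversed alternately
outward and inward, so its multiplicity is even. Give each step one of four
types:
\begin{center}
\begin{tabular}{ll}
\(\mathsf I\): inward along a non-core edge;&
\(\mathsf C\): along a core edge;\\
\(\mathsf O\): outward along an edge already used;&
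\(\mathsf N\): outward along a new edge.
\end{tabular}
\end{center}
The shape is determined by the core, the sequence of types, and the edge chosen
at each step of type \(\mathsf C\) or \(\mathsf O\). For an \(\mathsf O\)-step,
let \(j\) be the number of earlier outward traversals of its edge. Since
\(s^{s-1}\le3^{s-1}(s-1)!\), every non-core edge satisfies
\begin{equation}\label{eq:reinforce}
 p_e^{(p_e-2)/2}\le\prod_{\mathsf O\text{-steps along }e}6j.
\end{equation}
At any given time, the sum of \(j\) over the edges available for an
\(\mathsf O\)-step equals the number of earlier outward steps from the current
vertex.

\section{The small entries}\label{sec:small}

Assume \eqref{eq:H} throughout this section. The laws may depend on the color.
Write \(N_w=N_w[Y_{w_1},\ldots,Y_{w_k}]\).

\subsection{A Haagerup inequality}

\begin{proposition}\label{prop:haagerup}
There is an absolute constant \(C_0\) such that, for all \(k\ge1\) and
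\(f:\cA^k\to\mathbb C\),
\[
 \|N_f\|\ple C_0(k+1)^3\|f\|_2.
\]
\end{proposition}

\begin{proof}
Fix \(\varepsilon<1/k\), and put \(m=\lfloor L/(12K)\rfloor\) and \(\ell=2mk\).
Expand \(\E\Tr(N_fN_f^*)^m\) over closed walks made of \(2m\) nonbacktracking
segments of length \(k\). For large \(n\), the expectation attached to an edge
of multiplicity \(p\) has modulus at most \(\mu(p)/n\), where
\[
 \mu(1)=\frac1{2d},\qquad
 \mu(p)=\min\{\varepsilon^{p-2},(Kp/L)^{(p-2)/2}\}\quad(p\ge2).
\]

\smallskip\noindent\emph{Sum over letters.}
Fix a shape, and call an edge private if only one segment uses it. Exactly
\(g\) steps are first traversals that end at a previously visited vertex. A
segment with a private edge of multiplicity at least two contains such a step.
Indeed, after discovering a vertex, a nonbacktracking walk uses only new edges
until it reaches a visited vertex. Thus there are at most \(kg\) private edges
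with \(p_e\ge2\).

Fix the letters of all private edges. Each remaining letter occurs in at least
two of the \(2m\) coefficients. If every variable occurs in at least two of the
nonnegative functions \(F_i\), then \(\sum\prod_iF_i\le\prod_i\|F_i\|_2\).
(This case of Finner's inequality~\cite{Fin} follows by applying
Cauchy--Schwarz to one variable at a time.) Hence the moduli of the
coefficient products sum to at most \(\|f\|_2^{2m}\). The factor \(\mu(1)\)
pays for the letters of edges with \(p_e=1\), so
\begin{equation}\label{eq:trace1}
 \E\Tr(N_fN_f^*)^m\le\|f\|_2^{2m}\sum_{g\ge0}n^{1-g}(2d)^{kg}\,S_g,
\end{equation}
where \(S_g\) is the sum, over the shapes with the given \(g\), of
\[
 \prod_{e\text{ core}}\varepsilon^{(p_e-2)_+}
 \prod_{e\text{ non-core}}(Kp_e/L)^{(p_e-2)/2}.
\]

\smallskip\noindent\emph{Sum over shapes.}
Within a nonbacktracking segment the types occur in the order
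\(\mathsf I,\mathsf C,\mathsf O,\mathsf N\). There are therefore at most
\((k+1)^{6m}\) type sequences, and each segment makes at most one outward step
from any vertex. By \eqref{eq:reinforce} we may charge \(6Kj/L\) to each
\(\mathsf O\)-step. The charges of its possible choices sum to at most
\(6K\cdot2m/L\le1\).

The first \(\mathsf C\)-step of a segment has at most \(2g+1\) choices. A later
one has at most one choice unless it starts at a branch vertex, where it has at
most \(2g\). If there are \(b\) steps of this last kind, then
\(\sum_{e\text{ core}}(p_e-2)_+\ge b-12g\), because they use at most \(6g\)
edges. We may thus charge \(\varepsilon\) to each of them, at a total cost
\(\varepsilon^{-12g}\). Consequently
\[
 S_g\le(2\ell)^{9g}(k+1)^{6m}(2g+1)^{2m}\varepsilon^{-12g}
 (1+2g\varepsilon)^\ell.
\]
Here \((2g+1)^{2m}(1+2g\varepsilon)^\ell\le e^{8gm}\le n^{g/4}\), and
\((2\ell)^9(2d)^k\varepsilon^{-12}\le n^{1/4}\) for large \(n\). So
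\eqref{eq:trace1} is at most \(2n(k+1)^{6m}\|f\|_2^{2m}\). Since
\(n^{1/m}\le e^{13K}\) for large \(n\), Markov's inequality proves the claim
with \(C_0=e^{13K}\).
\end{proof}

In particular \(\|Y_a\|\ple8C_0\). The Schur test gives
\(\|Y_a\circ\overline{Y_a}\circ Y_a\|\le9\varepsilon\) w.h.p., so
Lemma~\ref{lem:recursion} yields
\begin{equation}\label{eq:approx}
 \bigl\|N_{abw}-Y_aN_{bw}+\one_{b=a^*}(I+\Delta_a)N_w\bigr\|\ple0.
\end{equation}

\subsection{Defects do not interact}

\begin{proposition}\label{prop:orth}
If \(U,U'\in\{A_a,\Delta_a:a\in\cA\}\) and \(w\) is a word of length
\(k\ge1\), then \(\|UN_wU'\|\ple0\).
\end{proposition}

\begin{proof}
Constants \(C,C_1\) below depend only on \(k\).

\smallskip\noindent\emph{Blocks.}
Let \(R_a(i,j)=|Y_a(i,j)|^2-\E|Y_a(i,j)|^2\). By \eqref{eq:lindeberg}, we may
replace \(\Delta_a(i,i)\) by \(\sum_jR_a(i,j)\). View the term \(R_a(i,j)\) as
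two steps, from \(i\) to \(j\) and back along one edge. An entry of
\(UN_wU'\) is then a sum over \emph{blocks}. A block consists of an \emph{end
edge} traversed once or twice, a nonbacktracking \emph{middle path} of length
\(k\), and another end edge.

We discard the blocks in which an end edge equals the adjacent middle edge. For
an end of type \(A_a\) their weight is zero, since \(y\tilde y=0\). For ends of
type \(\Delta_a\), inclusion--exclusion expresses their sum through at most
three nonbacktracking products, possibly multiplied by \(U\) or \(U'\). In each
of them some factor \(Y_b\) is replaced by \(R_b\circ Y_b\) or
\(R_b\circ R_b\circ Y_b\). These matrices have norm at most \(10\varepsilon\)
w.h.p., by the Schur test. By Lemma~\ref{lem:recursion}, the discarded part has
norm \(\ple0\). Let \(M\) be the remaining matrix. In each of its blocks, the
end edges and the middle path form a nonbacktracking path of length \(k+2\).

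\smallskip\noindent\emph{Edge weights.}
Put \(m=\lceil L\rceil\) and expand \(\E\Tr(MM^*)^m\) over closed walks made of
\(2m\) blocks. Their length is \(\ell\le2m(k+4)\), and their letters are
prescribed. Let \(\omega_e\) be \(n\) times the modulus of the expectation
attached to \(e\). By H\"older's inequality, \eqref{eq:moments} and
\eqref{eq:lindeberg},
\[
 \omega_e\le2^{p_e}(Kp_e/L)^{(p_e-2)_+/2}.
\]
If \(e\) is a middle edge of some block and \(p_e\ge2\), then also
\(\omega_e\le2^{p_e}\varepsilon^{p_e-2}\). If \(e\) is an end edge of some block
and \(p_e\le2\), then \(\omega_e=o(1)\), because the expectation either
contains \(\tilde y\) or is the mean of one centered variable.

Let \(r_u\) be the number of steps leaving \(u\). Then \(\sum_ur_u=\ell\), and
\(p_e\le2r_u\) for each endpoint \(u\) of \(e\). Put \(\pi_e=1\) for a core
edge, and \(\pi_e=(p_e/r_u)^{(p_e-2)/2}\) for a non-core edge with inner
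endpoint \(u\). In \eqref{eq:reinforce}, divide each factor by the number of
earlier outward steps from \(u\), which is at most \(r_u\). The choices at an
\(\mathsf O\)-step then have total charge \(6\). Section~\ref{sec:code} gives
\begin{equation}\label{eq:reference}
 \sum_{\text{shapes with given }g}\ \prod_e\pi_e
 \le(2\ell)^{9g}\bigl(24(2g+1)\bigr)^\ell.
\end{equation}
Since \(\ell\le CL\), each edge has an endpoint \(u\) with
\(\omega_e\le C^{p_e}\pi_e(r_u/\ell)^{(p_e-2)_+/2}\). Fix
\(\alpha,\beta\in(0,1)\), and call \(u\) \emph{heavy} if \(r_u>\beta\ell\). For
large \(n\) we obtain:
\begin{enumerate}
\item[(i)] \(\omega_e\le C^{p_e}\pi_e\) for every edge;
\item[(ii)] \(\omega_e\le C^{p_e}\pi_e\,\beta^{p_e/6}\) for an end edge with no
heavy endpoint;
\item[(iii)] \(\omega_e\le C^{p_e}\pi_e\,(\varepsilon/\alpha)^{p_e/2}\) for a
middle edge with \(p_e\ge\alpha\ell\).
\end{enumerate}
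For (ii), use \((p-2)/2\ge p/6\) if \(p\ge3\), and \(\omega_e=o(1)\) otherwise.
For (iii), use \(p_e\ge4\) and \(\pi_e\ge\alpha^{p_e/2}\).

\smallskip\noindent\emph{Shapes with few cycles gain a small factor.}
Fix an integer \(g_0\), and take
\[
 J=\beta^{-2}(k+2)(2g_0+2)^{k+2},\qquad \alpha=\frac1{4J(k+4)},\qquad
 \varepsilon<\alpha.
\]
Consider a shape with \(g\le g_0\). If at least \(m\) blocks have an end edge
with no heavy endpoint, then (ii) gains a factor \(\beta^{m/6}\) over (i).

Otherwise, at least \(m\) middle paths lie in nonbacktracking paths of length at
most \(k+2\) between heavy vertices. There are at most \(1/\beta\) heavy
vertices. A nonbacktracking path with given endpoints is determined by its core
steps, so there are at most \((2g_0+2)^{k+2}\) such paths for each pair. These
middle paths therefore use at most \(J\) edges, whose total multiplicity is at
least \(m\). Those with \(p_e\ge m/(2J)\ge\alpha\ell\) have total multiplicity
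at least \(m/2\), and (iii) gains a factor \((\varepsilon/\alpha)^{m/4}\).

For large \(n\) and all \(g\), we have
\(n^{1-g}(2\ell)^{9g}(24C(2g+1))^\ell\le n^{C_1-g/2}\). Hence
\eqref{eq:reference} gives
\[
 \E\Tr(MM^*)^m\le2n^{C_1}
 \bigl(n^{-g_0/2}+\beta^{m/6}+(\varepsilon/\alpha)^{m/4}\bigr).
\]
Given \(\eta>0\), choose \(g_0\) large, then \(\beta\) small, and then
\(\varepsilon_0\) small, so that the right side is \(o(\eta^{2m})\) for
\(\varepsilon<\varepsilon_0\). Markov's inequality gives \(\|M\|\le\eta\) w.h.p.
\end{proof}

\section{Restoring the large entries}\label{sec:large}

\subsection{Reduction to the defects}

Define matrices that depend only on the defects by
\begin{equation}\label{eq:G}
 G_\emptyset=I,\qquad G_a=A_a,\qquad
 G_{abw}=A_aG_{bw}+\one_{b=a^*}\Delta_aG_w.
\end{equation}

\begin{proposition}[Local criterion]\label{prop:local}
Assume \eqref{eq:H}, with laws that may depend on the color.
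\begin{enumerate}
\item[(1)] \(\|G_f\|-\|W_f(X)\|\ple0\) for all \(k\ge1\) and
\(f:\cA^k\to\mathbb C\).
\item[(2)] If \(\|X_\kappa\|\to2\) in probability, then
\(\lmax(T_\kappa)\ple1\).
\item[(3)] Suppose there is \(C\) such that \(\|G_f\|\ple C(k+1)^3\|f\|_2\) for
all \(k\ge1\) and \(f:\cA^k\to\mathbb C\). Then \(X\) converges strongly in
probability, also with fixed matrix coefficients.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Passing to a limit.}
Suppose that a claimed relation \(R\ple r\) fails, while countably many
relations \(R_i\ple r_i\) are known. A diagonal choice gives \(\eta>0\), levels
\(\varepsilon_j\to0\), sizes \(n_j\to\infty\) and outcomes along which
\(R>r+\eta\) and \(\limsup_jR_i\le r_i\) for every \(i\). As known relations,
take the hypotheses of the relevant part and the norm bounds of
Sections~\ref{sec:inputs} and~\ref{sec:small}, with \(f\) taking values in
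\(\mathbb Q+i\mathbb Q\).

Our matrices then define elements of the \(C^*\)-algebra
\(\prod_jM_{n_j}/\bigoplus_jM_{n_j}\), whose norm is the limit superior of the
norms. Represent it faithfully and unitally on a Hilbert space \(\cH\), and
keep the same symbols. There \(X_a=Y_a+A_a\), and
Propositions~\ref{prop:haagerup} and~\ref{prop:orth} and
\eqref{eq:approx} hold with \(\le\) in place of \(\ple\). The bounds extend to
all \(f\) by continuity. It suffices to prove the claimed inequalities for
these operators.

\smallskip\noindent\emph{Proof of (1).}
Let \(P\) be the projection onto the closed span of the ranges of all \(A_a\)
and \(\Delta_a\). This family is closed under adjoints, so
Proposition~\ref{prop:orth} gives \(PN_wP=0\) for \(w\ne\emptyset\). Take
formal noncommuting variables \(z_a\) that commute with operators, and put
\[
 \mathbf W=\sum_wz_wW_w(X),\qquad \mathbf N=\sum_wz_wN_w,\qquad
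 \mathbf V=\sum_a(z_aA_a+z_az_{a^*}\Delta_a).
\]
The recursions \eqref{eq:wick}, \eqref{eq:approx} and \eqref{eq:G} say that
\[
 \mathbf W^{-1}=1-\sum_az_aX_a+\sum_az_az_{a^*}=\mathbf N^{-1}-\mathbf V,
 \qquad \sum_wz_wG_w=(1-\mathbf V)^{-1}.
\]
Thus \(\mathbf W=\sum_{r\ge0}\mathbf N(\mathbf V\mathbf N)^r\). Since
\(\mathbf V=P\mathbf VP\) and \(P\mathbf NP=P\), we conclude that
\begin{equation}\label{eq:compression}
 PW_w(X)P=G_w\qquad(w\ne\emptyset).
\end{equation}

\smallskip\noindent\emph{Proof of (2).}
Write \(T_\kappa=\widehat A+\widehat\Delta\), with \(\widehat\Delta\) the block
diagonal part, and let
\(H=\bigl(\begin{smallmatrix}0&X_\kappa\\X_\kappa^*&0\end{smallmatrix}\bigr)\).
The coefficient of \(z^k\) in \((1-zH+z^2)^{-1}\) is a Chebyshev polynomial of
the second kind in \(H/2\). It has norm at most \(k+1\), because
\(\|H\|\le2\). Its nonzero blocks are \(W_w(X)\) for the two alternating words
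\(w\) of length \(k\) in \(\kappa,\kappa^*\). The corresponding blocks for
\((1-z\widehat A-z^2\widehat\Delta)^{-1}\) are \(G_w\). By
\eqref{eq:compression}, this second series converges for \(|z|<1\). So the
self-adjoint operator \(1-z\widehat A-z^2\widehat\Delta\) is invertible for
\(0\le z<1\), and by continuity it is positive. Letting \(z\to1\) gives
\(T_\kappa\le1\).

\smallskip\noindent\emph{The upper bound in (3).}
Let \(\cH_1\) be the closed span of the subspaces \(R(X)P\cH\), where \(R\)
ranges over polynomials, and let \(\cH_0=\cH_1^\perp\). Both are invariant under
all \(X_a\). On \(\cH_0\) the operators \(A_a\) and \(\Delta_a\) vanish, so the
recursions give \(W_w(X)=N_w\) there. Let \(\zeta\) be a unit vector in
\(\cH_0\) or in \(P\cH\). Use Proposition~\ref{prop:haagerup} in the first case
and \eqref{eq:compression} in the second. With \eqref{eq:parseval}, this gives
\[
 |\langle\zeta,S(X)\zeta\rangle|\le C'(1+\deg S)^4\|S(c)\|
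\]
for every polynomial \(S\). Take \(S=R^*(Q^*Q)^rR\) and let \(r\to\infty\). It
follows that \(R(X)\zeta\) lies in the spectral subspace of \(Q(X)^*Q(X)\) for
\([0,\|Q(c)\|^2]\). These vectors span a dense subspace, so
\(\|Q(X)\|\le\|Q(c)\|\). The map \(Q(c)\mapsto Q(X)\) therefore extends to a
\(*\)-homomorphism of \(C^*(c)\). It is completely contractive, which gives the
same bound for matrix coefficients.

\smallskip\noindent\emph{Traces and the lower bound in (3).}
Return to the random matrices and fix a small \(\varepsilon\). The norms are
bounded w.h.p., and \(\E\trn A_aA_a^*\to0\). So it suffices to treat the trace
of a word in the \(Y_a\). In its expectation, \eqref{eq:moments} and
\eqref{eq:lindeberg} remove all shapes except trees with every \(p_e=2\). These
correspond to the noncrossing pairings that match each letter with its adjoint,
whose number is the circular moment. The variance is \(O(1/n)\), since two
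walks are correlated only if they share an edge. Hence traces converge in
probability. Finally, \(\|Q(X)\|^{2r}\ge\trn(Q(X)^*Q(X))^r\), and faithfulness
gives \(\tau((Q(c)^*Q(c))^r)^{1/2r}\to\|Q(c)\|\). The same argument applies
with matrix coefficients.
\end{proof}

Define a symmetric matrix \(\Theta\) with nonnegative entries by
\[
 \Theta(i,j)^2=\sum_a|A_a(i,j)|^2\quad(i\ne j),\qquad
 \Theta(i,i)^2=\sum_a\Delta_a(i,i)^2.
\]

\begin{lemma}[A scalar majorant]\label{lem:majorant}
If \eqref{eq:H} holds and \(\|\Theta\|\ple1\), then \(X\) converges strongly in
probability, also with fixed matrix coefficients.
\end{lemma}

\begin{proof}
Form \(\mathbf V\) as above, now from the finite matrices. Its \((i,j)\) entry
is a homogeneous polynomial in the \(z_a\) whose coefficients have \(\ell^2\)
norm \(\Theta(i,j)\). This norm is multiplicative on homogeneous noncommutative
polynomials. Expanding \((1-\mathbf V)^{-1}\) gives
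\(|G_f(i,j)|\le\|f\|_2\sum_{r=1}^k\Theta^r(i,j)\). Hence
\(\|G_f\|\ple k\|f\|_2\), and Proposition~\ref{prop:local}(3) applies.
\end{proof}

\subsection{The least costly obstruction uses one matrix}

The next lemma says that, up to small losses, a deviation spread over \(2d\)
rows and columns is no more likely than an upward deviation of the same
Euclidean size in one row.

Fix \(0<\varepsilon\le\gamma\le1/10\), and put \(n_0=\lfloor\gamma n\rfloor\).
Let \(D_\kappa+1\) be a sum of \(n-n_0-1\) independent copies of
\(|y_\kappa|^2\). For \(u\ge0\) put \(u^-=u-7\gamma(1+u)\).

\begin{lemma}[Concentrating a deviation]\label{lem:tail}
Assume \eqref{eq:H}. Let \(Z\in\mathbb R^{\cA}\) have independent coordinates,
where \(Z_a\) is a sum of at most \(n\) independent copies of
\(|y_\kappa|^2-\E|y_\kappa|^2\) and \(\kappa\) is the color of \(a\). There are
\(C,\delta>0\), depending only on \(\gamma\) and \(d\), such that for large
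\(n\) and all \(u\ge0\),
\[
 \PP(\|Z\|_2\ge u)\le C\max_\kappa\PP(D_\kappa\ge u^-)+Ce^{-\delta n}.
\]
\end{lemma}

\begin{proof}
Put
\[
 \Lambda_\kappa(\lambda)=n\E\bigl(e^{\lambda|y_\kappa|^2}-1-\lambda|y_\kappa|^2\bigr),
 \qquad
 b_\kappa=\inf_{\lambda\ge0}e^{\Lambda_\kappa(\lambda)-\lambda(1-\gamma)u}.
\]
Then \(\log\E e^{\lambda Z_a}\le\Lambda_\kappa(\lambda)\) for real \(\lambda\).
The power series of \(\Lambda_\kappa\) has nonnegative coefficients and starts
in degree two. So \(\Lambda_\kappa(\pm r\lambda)\le r^2\Lambda_\kappa(\lambda)\)
for \(0\le r\le1\) and \(\lambda\ge0\), and Chernoff's bound gives
\[
 \PP\bigl(|Z_a|\ge r(1-\gamma)u\bigr)\le2b_\kappa^{r^2}.
\]
There is a finite set of nonnegative unit vectors such that every
\(z\in\mathbb R^{\cA}\) satisfies \(|z_a|\ge(1-\gamma)\|z\|_2r_a\) for all
\(a\), for some \((r_a)\) in the set. To construct it, round
\(|z_a|/\|z\|_2\) down to a multiple of \(\gamma/\sqrt{2d}\) and normalize.
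Independence now gives \(\PP(\|Z\|_2\ge u)\le C\max_\kappa b_\kappa\).

It remains to bound \(b_\kappa\), for which we use Cram\'er's change of
measure. Drop the color and put \(\rho=1-2\gamma\). Let \(S\) be a sum of a
Poisson\((\rho n)\) number of independent copies of \(|y|^2\). Then
\(\bar S=S-\E S\) has log-Laplace transform \(\rho\Lambda\). Put
\(h=2\gamma(1+u)\) and \(t=((1-\gamma)u-h)_+\), and choose \(\lambda\ge0\) with
\(\Lambda'(\lambda)=t\). Under the law tilted by \(e^{\lambda\bar S}\), the
variable \(\bar S\) has mean \(\rho t\) and variance
\(\rho\Lambda''(\lambda)\le\varepsilon^2(1+t)\le h^2/4\). Chebyshev's
inequality and \(\lambda t\ge\Lambda(\lambda)\) give
\[
 \PP(\bar S\ge\rho t-h)
 \ge\tfrac34e^{\rho\Lambda(\lambda)-\lambda(\rho t+h)}
 \ge\tfrac34e^{\Lambda(\lambda)-\lambda(t+h)}\ge\tfrac34b.
\]
In the last step, either \(t+h=(1-\gamma)u\) or \(\lambda=0\). For large \(n\)
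we have \(\E S\ge1-3\gamma\), so this event implies \(S-1\ge u^-\). Finally,
the Poisson number exceeds \(n-n_0-1\) with probability at most
\(e^{-\delta n}\), and the summands are nonnegative. Hence
\(\PP(S-1\ge u^-)\le\PP(D\ge u^-)+e^{-\delta n}\).
\end{proof}

\begin{proposition}[Reduction to one color]\label{prop:onecolor}
Assume \eqref{eq:H}, and (a) or (b) of Theorem~\ref{thm:main}. If
\(\lmax(T_\kappa)\ple1\) for every \(\kappa\), then \(\|\Theta\|\ple1\).
\end{proposition}

\begin{proof}
Fix \(\gamma\le1/10\), and then \(\varepsilon\le\gamma\) so small that w.h.p.\
\(\lmax(T_\kappa)\le1+\gamma\) for all \(\kappa\).

\smallskip\noindent\emph{Finitely many patterns.}
By Lemma~\ref{lem:forest}, w.h.p.\ the components of the graph of large entries
are trees of bounded size, counting isolated vertices as trees. The matrix
\(\Theta\) is block diagonal over them. For a vertex set \(V\) and \(v\in V\),
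put
\[
 Z_v^V=\Bigl(\sum_{j\notin V}
 \bigl(|Y_a(v,j)|^2-\E|Y_a(v,j)|^2\bigr)\Bigr)_{a\in\cA}.
\]
Apply Lemma~\ref{lem:forest} again with a much smaller fixed \(t\). W.h.p., all
non-tree edges inside a component have entries of modulus at most \(t\). With
\eqref{eq:lindeberg}, this gives
\(\bigl|\Theta(v,v)-\|Z_v^V\|_2\bigr|\le\gamma\) for every component \(V\) and
\(v\in V\). In particular the norms \(\|Z_v^V\|_2\) are bounded.

Round each large modulus strictly down to a number \(\theta_e\) of the form
\(\varepsilon(1+\gamma)^j\), \(j\ge0\). Round each \(\|Z_v^V\|_2\) down to a
multiple \(u_v\) of \(\gamma\). A component thereby produces one of finitely
many \emph{patterns}, that is, trees \(F\) with labels \(\theta_e\) and
\(u_v\). Let \(B\) be the symmetric matrix with entries \(\theta_e\) on the
edges and \(u_v\) on the diagonal. The corresponding block of \(\Theta\) has
norm at most \((1+\gamma)\|B\|+2\gamma\). Since \(\gamma\) is arbitrary, it
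suffices to show that w.h.p.\ no component has a given pattern with
\begin{equation}\label{eq:bad}
 \|B\|>\frac{1+8\gamma}{1-7\gamma}.
\end{equation}
In case (b), only one-vertex patterns need be considered.

Let \(|F|\) be the number of vertices of \(F\), and put
\[
 \mu_\kappa=n^{|F|}\prod_e\PP(|x_\kappa'|>\theta_e)
 \prod_v\PP(D_\kappa\ge u_v^-).
\]
For fixed \(V\), the vectors \(Z_v^V\) are independent of each other and of the
entries inside \(V\). Take a union bound over positions and letters, and use
Lemma~\ref{lem:tail}. In both cases (a) and (b), the pattern occurs with
probability at most \(C\max_\kappa\mu_\kappa+o(1)\), with \(C\) independent of
\(n\). We show that each \(\mu_\kappa\) tends to zero.

\smallskip\noindent\emph{Realizing the pattern in one matrix.}
Choose disjoint sets \(I_1,I_2\) of \(n_0\) indices each, and put
\[
 D(i)=\sum_{j\notin I_2}|Y_\kappa(i,j)|^2-1\quad(i\in I_1),\qquad
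 D(j)=\sum_{i\notin I_1}|Y_\kappa(i,j)|^2-1\quad(j\in I_2).
\]
These are independent copies of \(D_\kappa\), independent of the entries in
\(I_1\times I_2\). They are lower bounds for \(\Delta_\kappa(i,i)\) and
\(\Delta_{\kappa^*}(j,j)\). Consider injections \(\iota\) that send the two
classes of the bipartite graph \(F\) into \(I_1\) and \(I_2\). Call \(\iota\)
successful if \(D(\iota v)\ge u_v^-\) for every vertex, and if for every edge
\(e\) the corresponding entry of \(X_\kappa\) in \(I_1\times I_2\) exceeds
\(\theta_e\) in modulus. The number \(\mathcal N\) of successful injections has
expectation at least a constant multiple of \(\mu_\kappa\).

Suppose that \(\mathcal N>0\) and the large entries form a forest. The rows in
\(I_1\) and columns in \(I_2\) selected by a successful \(\iota\) give a
principal submatrix of \(T_\kappa\) whose graph is the tree \(F\). Conjugating
by a diagonal unitary removes its phases. It then dominates
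\((1-7\gamma)B-7\gamma I\) entrywise. Testing on a nonnegative top eigenvector
of \(B\) and using \eqref{eq:bad} gives \(\lmax(T_\kappa)>1+\gamma\). Therefore
\(\PP(\mathcal N>0)\to0\).

Injections with disjoint images succeed independently. Given that one injection
succeeds, the expected number of successful injections whose image meets its
image is \(O(1)\). To see this, fix the shared vertices, and order the others so
that each is adjacent to a shared or an earlier vertex. Each has at most \(n\)
positions and requires a new large entry, which has probability at most \(1/n\)
by \eqref{eq:moments}. Thus
\(\E\mathcal N^2\le(\E\mathcal N)^2+C\E\mathcal N\), and
\[
 \PP(\mathcal N>0)\ge\frac{\E\mathcal N}{\E\mathcal N+C}.
\]
It follows that \(\E\mathcal N\to0\), and hence \(\mu_\kappa\to0\).
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
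Clearly (1) implies (2). Under (2), Lemma~\ref{lem:moments} gives
\eqref{eq:H}, and Proposition~\ref{prop:local}(2) gives (3).

Assume (3), and fix \(\varepsilon\) such that \(T_\kappa\le1.1\) w.h.p. Then
\(\Delta_\kappa\le1.1\). Since \(\Delta_a\ge-I\), also \(\|A_\kappa\|\le2.1\).
The diagonal of \(X_\kappa\) tends to zero by the Lindeberg condition. So w.h.p.\
all squared row norms are at most \(2.1+2.1^2+1<9\), and \eqref{eq:H} holds.
Proposition~\ref{prop:onecolor} and Lemma~\ref{lem:majorant} give (1), including
matrix coefficients.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
(1) Bounded third moments give the Lindeberg condition and
\(n\E|y|^4=O(n^{-1/2})\). For \(\lambda=L/(4\varepsilon^2)\) we therefore have
\(\Lambda_\kappa(\pm\lambda)\le\lambda^2n^{1/4}\,n\E|y|^4\to0\). Chernoff's
bound and a union bound give \(\|\Delta_a\|\ple0\). If \(p>3\), the expected
number of pairs of large edges with a common vertex is \(O(n^{3-p})\to0\).
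Thus w.h.p.\ the large edges form a matching.

The stated tail condition says that the largest entry has modulus at most
\(1+o(1)\) in probability. It therefore implies \eqref{eq:H} and
\(\|\Theta\|\ple1\), and Lemma~\ref{lem:majorant} applies. Conversely, strong
convergence implies \(\lmax(T_\kappa)\ple1\), hence \(\|A_\kappa\|\ple1\), hence
the tail condition.

For \(p=3\), use the law \eqref{eq:law} below with \(\theta=1\) and
\(q=n^{-3/2}\). With probability bounded away from zero, some row contains two
off-diagonal entries of modulus one. Then \(\|A_\kappa\|\ge\sqrt2\), so strong
convergence fails.

(2) The tail condition gives all moments below the fourth, so part (1) applies.
Conversely, \(\|X_\kappa\|\le3\) w.h.p.\ forces
\(n^2\PP(|\xi_\kappa|>3\sqrt n)\to0\).

(3) The Lindeberg condition and (b) hold, and \(A_a=0\) for large \(n\). Put
\(\delta=(\log4-1)/L\) and \(\lambda=(\log2)/\delta\). Then
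\(\Lambda_\kappa(\lambda)\le(1-\log2)/\delta\), so
\[
 \PP(\Delta_a(i,i)>1+\eta)\le e^{\Lambda_\kappa(\lambda)-\lambda(1+\eta)}
 \le n^{-1-\eta}.
\]
This verifies condition (3) of Theorem~\ref{thm:main}. Now let \(\delta=b/L\)
with \(b>\log4-1\). Take entries equal to \(\pm\sqrt\delta\) with probability
\(1/(2n\delta)\) each, and zero otherwise. By Stirling's formula,
\[
 \PP(\Delta_\kappa(i,i)>1+\eta)=n^{-((2+\eta)\log(2+\eta)-1-\eta)/b+o(1)}.
\]
For small \(\eta>0\) this is much larger than \(1/n\). The rows are
independent, so condition (3) fails.
\end{proof}

\section{An obstruction for unequal laws}\label{sec:example}

We choose the laws so that a cluster of large entries can contain one entry of
each color, while every other possible cluster is strictly weaker.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{The laws.}
For \(0<\theta\le1\) and \(q=o(1/n)\), consider the symmetric real law with
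\begin{equation}\label{eq:law}
 \PP(|x|=\theta)=q,\qquad \PP(|x|=s)=1-q,\qquad
 s^2=\frac{n^{-1}-\theta^2q}{1-q}.
\end{equation}
It has variance \(1/n\) and satisfies the Lindeberg condition. For color
\(\kappa\) take \(q=n^{-1-\alpha_\kappa}\), where
\(\alpha_\kappa=2^{-\kappa}(1+2^{-d})\).

Call \(\nu\in\mathbb Z_{\ge0}^d\) \emph{feasible} if
\(\sum_\kappa\nu_\kappa\alpha_\kappa\le1\). A feasible vector has
\(\sum_\kappa\nu_\kappa<2^d\). The vector \(\nu^0=(1,\ldots,1)\) is feasible,
since \(\sum_\kappa\alpha_\kappa=1-4^{-d}\). No vector beginning with
\((1,\ldots,1,j)\), \(j\ge2\), is feasible. So in any other feasible vector, the
first coordinate different from \(1\) is \(0\).

Put \(M=4^{d+1}\) and \(\theta_\kappa^4=tM^{-\kappa}\), and define
\[
 \Psi(\nu)=\sum_\kappa\nu_\kappa^2\theta_\kappa^4.
\]
If a feasible \(\nu\) first differs from \(\nu^0\) at \(\kappa\), then
\[
 \Psi(\nu)\le t\sum_{j<\kappa}M^{-j}+t\,4^d\sum_{j>\kappa}M^{-j}
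 <t\sum_{j\le\kappa}M^{-j}\le\Psi(\nu^0).
\]
There are finitely many feasible vectors, so we can choose \(t>0\) with
\begin{equation}\label{eq:gap}
 \Psi(\nu^0)>1,\qquad \Psi(\nu)\le1\quad\text{for all feasible }\nu\ne\nu^0.
\end{equation}
Since \(d\ge2\), this gives \(\theta_\kappa\le1\). Use \(\theta=\theta_\kappa\)
in \eqref{eq:law}.

Fix \(\varepsilon<\min_\kappa\theta_\kappa\). The expected number of cycles of
large entries tends to zero. The expected number of subtrees with
\(\nu_\kappa\) large edges of each color \(\kappa\) is
\(O(n^{1-\sum\nu_\kappa\alpha_\kappa})\). Hence w.h.p.\ every component is a
tree with feasible color counts, and so has at most \(2^d\) vertices. It follows
that \(\|\Delta_a\|\to0\) in probability. By \eqref{eq:gap}, w.h.p.\ every row
of \(A_\kappa\) has squared norm at most \(1\). Thus \eqref{eq:H} holds.
Moreover \(\|G_w-A_w\|\to0\) in probability, where
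\(A_w=A_{w_1}\cdots A_{w_k}\).

\smallskip\noindent\emph{Proper subfamilies converge.}
Restrict to a proper subset of the colors, and consider a component of its graph
of large entries. Let \(V=V_0\cup V_1\) be its bipartition and \(\nu\ne\nu^0\)
its color counts. On matrices indexed by \(V\), put
\(\Phi(S)=\sum_aA_aSA_a^*\). This map exchanges the matrices supported on
\(V_0\times V_0\) with those supported on \(V_1\times V_1\). Each of the two
restrictions has matrix \(\sum_aB_a\otimes B_a\), where \(B_a\) is the
corresponding off-diagonal block of \(A_a\). The \(B_a\) have disjoint supports,
and \(\|B_\kappa\|_{\rm HS}^2+\|B_{\kappa^*}\|_{\rm HS}^2
=\nu_\kappa\theta_\kappa^2\). Therefore
\[
 \Bigl\|\sum_aB_a\otimes B_a\Bigr\|_{\rm HS}^2
 =\sum_a\|B_a\|_{\rm HS}^4\le\Psi(\nu)\le1.
\]
So \(\Phi\) is a Hilbert--Schmidt contraction on block diagonal matrices. On this
component,
\[
 \sum_{|w|=k}\|A_w\|_{\rm HS}^2=\Tr\Phi^k(I)\le|V|\le2^d.
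\]
Cauchy--Schwarz on each component gives \(\|G_f\|\ple2^{d/2}\|f\|_2\), and
Proposition~\ref{prop:local}(3) proves assertion (1).

\smallskip\noindent\emph{The whole family does not converge.}
Row \(i\) contains a large entry in every color with probability
\((1+o(1))n^{-1+4^{-d}}\), independently over \(i\). So w.h.p.\ such an \(i\)
exists. On words of length \(2r\), define
\[
 f(\kappa_1\kappa_1^*\cdots\kappa_r\kappa_r^*)
 =\theta_{\kappa_1}^2\cdots\theta_{\kappa_r}^2,
\]
and \(f=0\) on all other words. Then \(\|f\|_2^2=\Psi(\nu^0)^r\). A closed walk
in a forest uses each edge an even number of times, so all terms of
\(A_w(i,i)\) are nonnegative. Walks that return to \(i\) after every second step
give \(A_w(i,i)\ge f(w)\). Hence \(\|A_f\|\ge\Psi(\nu^0)^r\).
Proposition~\ref{prop:local}(1) and \eqref{eq:bozejko} now give
\[
 \|W_f(X)\|\ge\Psi(\nu^0)^r-1\quad\text{w.h.p.},\qquad
 \|W_f(c)\|\le(2r+1)\Psi(\nu^0)^{r/2}.
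\]
Since \(\Psi(\nu^0)>1\), the polynomial \(Q=W_f\) satisfies assertion (2) for a
sufficiently large fixed \(r\).
\end{proof}

\section{Discussion}\label{sec:discussion}

For independent copies of one centered i.i.d.\ matrix, Theorem~\ref{thm:main}
identifies all the entry laws to which the conclusion of~\cite{XZ} extends in
probability. Any proof of the Bai--Yin limit for such an ensemble satisfying the
Lindeberg condition is also a proof of strong convergence.
Theorem~\ref{thm:example} shows that for unequal laws no criterion can be checked
one matrix at a time, or even \(d-1\) matrices at a time. An exact criterion is
still available there. Under \eqref{eq:H}, which is necessary,
Proposition~\ref{prop:local} and \eqref{eq:bozejko} show that strong convergence
in probability is equivalent to \(\|G_f\|\ple(k+1)\|f\|_2\) for all \(k\) and
\(f\).

All our limits are in probability, which requires no coupling between different
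sizes. They do not replace the almost-sure statement of~\cite{XZ} for nested
arrays. An almost-sure version for arbitrary couplings would have to treat loops
and cycles of large entries, whose probabilities tend to zero but need not be
summable. We do not know whether the equivalence persists in that form. The
number of matrices, the polynomial and the size of its coefficients are fixed
throughout, and the limiting argument in Proposition~\ref{prop:local} gives no
rate of convergence.

\end{document}
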